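\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\etal}{{\em et~al.~}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Electric Vehicle Valet:\\ How Much Faster Must the Chargers Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Electric Vehicle (EV) Valet problem, parked cars earn rewards by discharging into the grid and must recharge between discharges. The problem is NP-hard, but it is easy when charging is instantaneous. We ask what finite speed-up of the chargers lets a polynomial-time planner earn as much as an optimal planner earns with the original chargers. For approximation, the threshold is exactly two. With any fixed smaller speed-up, a constant fraction of the reward is lost in the worst case unless P$=$NP. With a twofold speed-up, we collect a $1-\epsilon$ fraction in time $f(\epsilon)$ times a polynomial. With a threefold speed-up, a polynomial-time algorithm collects the full value of the linear programming (LP) relaxation. Both algorithms allow arbitrary availabilities, charging times and vehicle-dependent rewards. For vehicle-independent rewards, a schedule worth the LP value already exists at speed-up two, but finding one efficiently at a fixed speed-up below three would solve the cycle-plus-triangles search problem.
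\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study how much computation a faster charger can replace. Our setting is the EV Valet service of Khodabakhsh \etal\cite{valet}. Owners leave their cars with a valet company, which discharges them at congested points of the grid and is paid by the utility. After each discharge, a car is out of service until it has recharged. The company wants a schedule of maximum reward.

The two extremes of this problem are understood. With arbitrary charging times it is strongly NP-hard, and randomized rounding guarantees a $1-1/e$ fraction of the optimum. With zero charging times it is a bipartite matching problem~\cite{valet}. A real upgrade lies in between, since it divides the charging times by some modest factor. It is not clear that this helps, because the upgraded instance is again an instance of the same NP-hard problem.

\vspace{0.5em}
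\noindent{\bf Faster Chargers: Description of the Question.}
Consider two companies with the same customers and the same rewards. The first has the original chargers and unlimited computing power, and earns the optimal reward $\OPT$. The second has chargers that are $\sigma$ times faster, but must plan in polynomial time. How large must $\sigma$ be for the second company to keep up with the first? We also consider a more demanding benchmark, the value $\LP\geq\OPT$ of the linear relaxation of the first company's problem.

\vspace{0.5em}
\noindent{\bf Our Contributions.}
We prove the following.
\begin{enumerate}
\item For every fixed $\sigma<2$, it is NP-hard to collect more than $(1-\epsilon_0)\OPT$, where $\epsilon_0>0$ is an absolute constant. This holds with one station, 0-1 rewards and identical charging times (Theorem~\ref{thm:hard}). The case $\sigma=1$ strengthens the hardness result of~\cite{valet} by ruling out any polynomial-time approximation scheme, unless $\textbf{P}=\textbf{NP}$.
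\item For $\sigma=3$, the polynomial-time algorithm \textsc{iterated rounding} collects at least $\LP$. It also handles limits on the number of discharges per car and per time slot, when the same limits are added to the relaxation (Theorem~\ref{thm:three}).
\item For $\sigma=2$, the algorithm \textsc{tree search} collects at least $(1-\epsilon)\OPT$ in time $2^{2^{\bigO(1/\epsilon)}}$ times a polynomial (Theorem~\ref{thm:two}). Hence two is the exact threshold for an approximation scheme.
\item For $\sigma=2$ and rewards that do not depend on the vehicle, as in the basic model of~\cite{valet}, a schedule of reward at least $\LP$ always exists. This fails for every $\sigma<2$ (Theorem~\ref{thm:exist}).
\item For any fixed $\sigma\in[2,3)$, finding such a schedule is at least as hard as the cycle-plus-triangles search problem, for which we know of no polynomial-time algorithm (Theorem~\ref{thm:cpt}).
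\end{enumerate}
Both algorithms are deterministic, and both allow the rewards to depend on the vehicle. We leave open whether the full value $\OPT$ can be collected in polynomial time for $2\leq\sigma<3$.

\section{Related work}

The valet problem is introduced in~\cite{valet}, where the $1-1/e$ guarantee is obtained by adapting a rounding method of Bhatia \etal\cite{bhatia}. Faster chargers are considered there only in the limit of zero charging time.

Comparing a faster algorithm with a slower optimum is the resource augmentation approach of Kalyanasundaram and Pruhs~\cite{kp}. Bansal \etal\cite{bansal} apply it to offline non-preemptive scheduling, where a shorter job gains room to move in time. In our problem the time of each reward is fixed, and the difficulty comes from the vehicles being available at different times.

Trading separation for tractability also appears in work on distant representatives~\cite{fkp} and on fair max-min diversification, where one selects well-separated points subject to group quotas. Addanki \etal\cite{addanki} meet the quotas in expectation at half the optimal separation. Mahabadi \etal\cite{mns} and Mestre \etal\cite{mtw} meet them exactly at a constant fraction of the optimal separation, with running times that are superpolynomial in the number of groups and of selected points, respectively. These results hold in general metrics and do not involve rewards. We exploit the order of time, which lets us handle any number of arbitrary rewards in polynomial time.

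In combinatorial terms, a schedule is a partial independent transversal in a union of unit interval graphs. Existence theorems for such objects go back to Haxell~\cite{haxell} and to Aharoni and Haxell~\cite{ah}. The unweighted core of our Theorem~\ref{thm:exist} is due to Aharoni, Berger and Ziv~\cite{abztree}. We follow their use of~\cite{ah} and add a replication step for the rewards. The same authors prove a weighted form of Haxell's theorem~\cite{abzweighted}, which Graf, Harris and Haxell~\cite{ghh} make algorithmic when every neighborhood carries fractional mass at most $1/(2+\epsilon)$. A speed-up does not give this condition, since one neighborhood may still carry almost a full unit of mass. Our exact algorithm constrains the joint neighborhood of two adjacent vertices, the quantity that also drives Haxell's argument, and it needs no slack. The cycle-plus-triangles theorem is due to Fleischner and Stiebitz~\cite{fs}; see Haviv~\cite{haviv} for its search version.

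On the algorithmic side, we use iterated rounding~\cite{lrs} with a fractional counting argument in the spirit of Bansal, Khandekar and Nagarajan~\cite{bkn}. The new ingredient is a small family of constraints that remains sufficient as variables are deleted. Our local search uses Baker's shifting idea~\cite{baker} in its analysis. It finds its moves by color coding~\cite{ayz}, as Cygan~\cite{cygan} and Sviridenko and Ward~\cite{sw} do for set packing.

\section{Preliminaries}

We first add the speed-up to the model of~\cite{valet}, and then show that a speed-up below two leaves the problem hard.

\subsection{Problem definition}

There are vehicles $\V$, stations $\J$ and a horizon $\T=\{1,\dots,T\}$. Vehicle $i$ has availabilities $\T_i\subseteq\T$ and an integer charging time $C_i\geq0$. An {\em assignment} is an element of
\[
\F=\{(i,j,t) : i\in\V,\ j\in\J,\ t\in\T_i\},
\]
and $N=\abs{\F}$. For $u\in\F$ we write $u=(i_u,j_u,t_u)$ and call $(j_u,t_u)$ the {\em request} of $u$. Each assignment has a rational reward $p_u$. In the basic model, $p_u$ depends only on the request. We speak of {\em vehicle-dependent} rewards when the $p_u$ are arbitrary. For a vector $x$ and a set $S$, we write $x(S)=\sum_{u\in S}x_u$.

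A speed-up $\sigma\geq1$ replaces each charging time by
\[
c_i=\lfloor C_i/\sigma\rfloor ,
\]
the largest integer that is at least $\sigma$ times smaller. Two assignments $u,v$ are {\em close} if they use the same vehicle $i$ and $\abs{t_u-t_v}\leq c_i$. In particular, every assignment is close to itself. A {\em $\sigma$-schedule} is a set of assignments in which no two distinct members are close or share a request. It remains feasible at every larger speed-up.

Our benchmarks always refer to the original chargers. We let $\OPT$ be the maximum reward of a $1$-schedule, and $\LP$ the value of the relaxation from~\cite{valet}:
\begin{align}
\text{max }~&\sum_{u\in\F}p_ux_u \label{eq:lp}\\
\text{s.t. }~&\sum_{u:\,(j_u,t_u)=(j,t)}x_u\leq1, &&\forall j\in\J,\ t\in\T,\label{eq:request}\\
&\sum_{\substack{u:\,i_u=i,\\ t\leq t_u\leq t+C_i}}x_u\leq1, &&\forall i\in\V,\ t\in\T_i,\label{eq:charge}\\
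&x_u\geq0, &&\forall u\in\F.\nonumber
\end{align}

\subsection{Hardness result}

Take three equally spaced times such that a vehicle can only just serve both the first and the last. A speed-up below two leaves the middle time in conflict with the other two. We build a reduction from such triples, using the dummy jobs of Lenstra, Shmoys and Tardos~\cite{lst}.

\begin{theorem}\label{thm:hard}
There is a constant $\epsilon_0>0$ such that, for every fixed $\sigma\in[1,2)$, it is NP-hard to distinguish instances in which some $1$-schedule collects all the rewards from instances in which every $\sigma$-schedule collects at most a $1-\epsilon_0$ fraction of them. This holds with one station, 0-1 rewards and identical charging times.
\end{theorem}

\begin{proof}
An instance of \textsc{3D-matching} has node sets $V_1,V_2,V_3$ of size $q$ and hyperedges $E\subseteq V_1\times V_2\times V_3$. By a theorem of Petrank~\cite{petrank}, there are constants $\Delta$ and $\delta>0$ for which the following problem is NP-hard: given an instance with all degrees between $1$ and $\Delta$, decide whether it has a matching of size $q$ or all its matchings have size at most $(1-\delta)q$.

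Let $w=\abs{E}$ and $M=\lceil 3w/(2-\sigma)\rceil$. We call the times in $[1,w]$, $[M+1,M+w]$ and $[2M+1,2M+w]$ early, middle and late, respectively. Give each node of $V_1$ its own early time, each node of $V_3$ its own late time, and each $\beta\in V_2$ its own $\deg(\beta)-1$ middle times. The station pays $1$ at these times and $0$ otherwise. The total reward is $q+w\leq(\Delta+1)q$. Each hyperedge becomes a vehicle, available at the times of its three nodes, with charging time $C=2M-w$.

Suppose there is a matching of size $q$. An early and a late time differ by more than $C$, so the matched vehicles can collect all early and late rewards. For each $\beta\in V_2$, the $\deg(\beta)-1$ unmatched vehicles containing $\beta$ collect its middle rewards. This is a $1$-schedule.

Conversely, consider a $\sigma$-schedule that misses $d_1$ early, $d_2$ middle and $d_3$ late rewards, and let $d=d_1+d_2+d_3$. Since $(2-\sigma)M\geq(1+\sigma)w$, we have $\lfloor C/\sigma\rfloor\geq M+w$. Hence a vehicle that is discharged at a middle time has no other discharge. The set $S$ of the remaining vehicles has size $w-(w-q-d_2)=q+d_2$. It includes a vehicle containing each $\beta\in V_2$, because $\beta$ has fewer times than vehicles. Choose $S'\subseteq S$ with exactly one vehicle for each $\beta$.

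Exactly $d_1+d_2$ vehicles of $S$ have no early discharge, and exactly $d_2+d_3$ have no late one. So at least $q-2d$ vehicles of $S'$ have both, and their hyperedges form a matching. If all matchings have size at most $(1-\delta)q$, then $d\geq\delta q/2$. The theorem follows with $\epsilon_0=\delta/(2\Delta+2)$.
\end{proof}

\section{A tractable case: threefold speed-up}

In this section $\sigma=3$, so $3c_i\leq C_i$. We also allow two features that appear in the description of the service in~\cite{valet}, though not in its mathematical model. The owner of vehicle $i$ may permit at most $b_i$ discharges, and the valets on duty at time $t$ may handle at most $h_t$ discharges:
\begin{equation}\label{eq:limits}
\sum_{u:\,i_u=i}x_u\leq b_i\quad\forall i,\qquad
\sum_{u:\,t_u=t}x_u\leq h_t\quad\forall t.
\end{equation}
Here $b_i$ and $h_t$ are non-negative integers. Setting them all to $N$ recovers the basic model.

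\subsection{The iterated rounding algorithm}

For each vehicle $i$, cut the time axis into {\em blocks} of $2c_i$ consecutive slots, or into single slots if $c_i=0$. The algorithm maintains a set $U\subseteq\F$ of surviving assignments. For $u\in U$, let $\Gamma(u)$ be the set of members of $U$ that are close to $u$. A {\em window} is a set
\[
W(u,v)=\Gamma(u)\cup\Gamma(v),
\]
where $u,v\in U$ are close {\em and lie in the same block}. We allow $u=v$. If $u,v$ use vehicle $i$ and $t_u\leq t_v$, then $W(u,v)$ consists of the surviving assignments of $i$ with times in $[t_u-c_i,\,t_v+c_i]$.

Let $P(U)$ be the polytope of non-negative vectors $x\in\mathbb{R}^U$ that satisfy \eqref{eq:request}, \eqref{eq:limits} and
\begin{equation}\label{eq:window}
x(W)\leq1\quad\text{for every window }W.
\end{equation}
Algorithm~\ref{alg:ir} repeatedly optimizes over this polytope and discards the zero variables.

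\begin{algorithm}[t]
\caption{\textsc{iterated rounding}}
\label{alg:ir}
\begin{algorithmic}[1]
\State $U\leftarrow\F$.
\Repeat
\State Find a vertex $x$ of $P(U)$ of maximum reward.
\State $U\leftarrow\{u\in U: x_u>0\}$.
\Until{$U$ is empty or did not change}
\State \Return $U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
For vehicle-dependent rewards, \textsc{iterated rounding} returns in polynomial time a $3$-schedule that obeys the limits \eqref{eq:limits}. Its reward is at least the value of the relaxation \eqref{eq:lp} with \eqref{eq:limits} added. In the absence of limits, it is at least $\LP$.
\end{theorem}

The theorem rests on the following fact, which we prove in the next subsection.

\begin{lemma}\label{lem:vertex}
If $x$ is a vertex of $P(U)$ with $x_u>0$ for all $u\in U$, then $x_u=1$ for all $u\in U$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
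Two times in a window of vehicle $i$ differ by at most $3c_i\leq C_i$. Thus \eqref{eq:charge} implies \eqref{eq:window}, and the first optimum is at least the value of the relaxation. When $U$ shrinks, every new window is contained in an old one. The current solution therefore stays feasible, and the optimum never decreases.

There are at most $N$ iterations, each solving a linear program of polynomial size. By Lemma~\ref{lem:vertex}, the last solution is the indicator vector of the returned set. It satisfies \eqref{eq:request} and \eqref{eq:limits}. Since each $\Gamma(u)$ is a window, no two returned assignments are close.
\end{proof}

\subsection{Integrality of the last vertex}

Fix a vertex $x$ as in Lemma~\ref{lem:vertex}, and let $Z=\{u\in U:x_u<1\}$. We call a set {\em tight} if it defines a constraint that $x$ satisfies with equality, and write $\one_S$ for the indicator vector of $S$. Since $x$ is positive, a subset of a window that has mass $1$ must be the whole window. In particular, no tight window is properly contained in another window.

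A {\em run} is a connected component of the closeness relation on $U$. Each window lies within one run. If we order a run by time, breaking ties arbitrarily, consecutive members are close. An assignment with $x_u=1$ has $\Gamma(u)=\{u\}$ and is a run by itself. Hence $Z$ is a union of runs.

\begin{lemma}\label{lem:run}
Let $R\subseteq Z$ be a run, and let $L(R)$ be the span of the indicator vectors of its tight windows. Then
\[
\dim L(R)\leq\abs{R}-x(R),
\]
and equality implies $\one_R\in L(R)$.
\end{lemma}

\begin{proof}
Suppose first that $R$ is itself a window. If it is tight, then $\abs{R}\geq2$ and $L(R)$ is spanned by $\one_R$. Otherwise $\dim L(R)=0<\abs{R}-x(R)$. In both cases we are done. This covers every run with at most two members, and every run of a vehicle with $c_i=0$.

Now let $\abs{R}\geq3$ and $c_i\geq1$. The blocks divide $R$ into non-empty {\em pieces}, and each window is generated by a pair from one piece. Consider a piece $Q=\{u_1,\dots,u_s\}$ with $s\geq2$, listed in time order. It has two properties.

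(a) {\em We have $x(Q)\leq1$, with equality only if $Q$ is a tight window.} Split the block into two halves of $c_i$ slots. Any two members of $Q$ in the same half are close. If $Q$ lies in one half, then $Q\subseteq W(u_1,u_1)$. Otherwise let $u_a$ be its last member in the first half. Then $Q\subseteq W(u_a,u_{a+1})$.

(b) {\em The pairs from $Q$ generate at most $s-1$ distinct tight windows.} For $a<s$, let $v_a$ be the last member of $Q$ that is close to $u_a$. Every window $W(u_a,u_b)$ with $a\leq b$ and $a<s$ is contained in $W(u_a,v_a)$. Also $W(u_s,u_s)\subseteq W(u_{s-1},v_{s-1})$, as $v_{s-1}=u_s$. So each tight window equals one of the $s-1$ windows $W(u_a,v_a)$.

Next consider a piece $\{u\}$ with one member. Then $u$ is first or last in $R$. Otherwise its predecessor and successor would lie on opposite sides of its block, at distance at least $2c_i+1$, although both are within $c_i$ of $u$. Let $v$ be the member of $R$ next to $u$. As $u$ is an end of the run, $\Gamma(u)\subseteq\Gamma(v)$. As $\abs{R}\geq3$, the member $v$ is not an end, so its piece has at least two members. If $\Gamma(u)$ is tight, it equals $\Gamma(v)$ and has been counted in (b).

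Thus each piece $Q$ contributes at most $\abs{Q}$ to $\dim L(R)+x(R)$, and a piece $\{u\}$ contributes only $x_u<1$. This proves the inequality. If equality holds, then every piece has at least two members and mass $1$. By (a) the pieces are tight windows, and their indicator vectors sum to $\one_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
Suppose $Z\neq\emptyset$. No non-negativity constraint is tight, so the indicator vectors of the tight sets span $\mathbb{R}^U$. Their restrictions to $Z$ therefore span $\mathbb{R}^Z$. Note that $x(S\cap Z)$ is an integer for every tight set $S$.

Let $L_0\subseteq\mathbb{R}^Z$ be spanned by the restrictions of the tight request constraints and the tight limits $h_t$. It is also spanned by the indicator vectors of pairwise disjoint subsets of $Z$: the tight requests, and what remains of each tight time slot after removing its tight requests. Each of these sets has integer mass, which is at least $1$ if the set is non-empty. Hence
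\begin{equation}\label{eq:gridside}
\dim L_0\leq x(Z),
\end{equation}
and equality implies that the sets cover $Z$, so that $\one_Z\in L_0$.

For a vehicle $i$, let $Z_i$ be its assignments in $Z$. Let $L_i\subseteq\mathbb{R}^Z$ be spanned by its tight windows in $Z$, together with $\one_{Z_i}$ if the limit $b_i$ is tight. We claim that
\begin{equation}\label{eq:carside}
\dim L_i\leq\abs{Z_i}-x(Z_i),
\end{equation}
and that equality implies $\one_{Z_i}\in L_i$. For the span of the windows alone, this follows by summing Lemma~\ref{lem:run} over the runs in $Z_i$. Suppose the limit is tight and adds a dimension. Then $\one_{Z_i}$ is not in the span of the windows, so the inequality for the windows is strict. Both of its sides are integers, so there is room for one more dimension. This proves the claim.

Adding \eqref{eq:gridside} and \eqref{eq:carside}, we obtain
\[
\abs{Z}\leq\dim L_0+\sum_{i\in\V}\dim L_i\leq\abs{Z}.
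\]
So all these inequalities are equalities, and $L_0$ meets $\sum_{i\in\V}L_i$ only in the zero vector. But the equalities place $\one_Z$ in both spaces, a contradiction.
\end{proof}

\section{An approximation scheme for twofold speed-up}

In this section $\sigma=2$, so $2c_i\leq C_i$. We discard all assignments with non-positive reward. We fix an integer $k\geq2$, put $K=k2^k$, and let $O$ be an optimal $1$-schedule.

\subsection{The tree search algorithm}

Let $A$ be the current $2$-schedule. For $u\in\F$, let $B(u)$ be the set of members of $A$ that are close to $u$. We have $\abs{B(u)}\leq2$, since the first and last of three discharges of vehicle $i$ in $A$ are more than $2c_i$ apart. Let $H(u)$ be the set of members of $A$ with the same request as $u$, so $\abs{H(u)}\leq1$. We extend $B$ and $H$ to sets by taking unions.

To {\em insert} a $2$-schedule $X$ into $A$, we remove $B(X)\cup H(X)$ and then add $X$. The result is a $2$-schedule, and the reward changes by
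\[
g(X)=p(X)-p\big(B(X)\cup H(X)\big).
\]
We draw an arc $u\to v$ if $\emptyset\neq H(v)\subseteq B(u)$, allowing loops. In words, $u$ displaces a discharge whose request $v$ can take over. An {\em out-tree} is a rooted tree of such arcs, directed away from the root. Algorithm~\ref{alg:ts} improves $A$ by inserting small out-trees.

\begin{algorithm}[t]
\caption{\textsc{tree search}}
\label{alg:ts}
\begin{algorithmic}[1]
\State $A\leftarrow\emptyset$.
\For{$\lceil 2N\ln k\rceil$ rounds}
\State Compute a $2$-schedule $X$ by Lemma~\ref{lem:search}.
\State If $g(X)>0$, insert $X$ into $A$.
\EndFor
\State \Return $A$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For vehicle-dependent rewards and every integer $k\geq2$, \textsc{tree search} returns a $2$-schedule of reward at least $(1-\frac1k)\OPT$. Its running time is $2^{\bigO(k2^k)}$ times a polynomial in the input size.
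\end{theorem}

\subsection{Small improvements exist}

Without a speed-up, one discharge of $A$ can obstruct two discharges of the same vehicle in $O$. With a twofold speed-up it obstructs at most one, and this lets us cut $O$ into small parts at little cost.

\begin{lemma}\label{lem:parts}
The set $O$ can be partitioned into sets $X_1,\dots,X_r$, each the vertex set of an out-tree with at most $K$ vertices, such that
\[
\sum_{\ell=1}^{r}g(X_\ell)\geq\OPT-\Big(1+\frac1k\Big)p(A).
\]
\end{lemma}

\begin{proof}
The sets $B(o)$, $o\in O$, are pairwise disjoint. Indeed, two members of $O$ that are close to the same assignment would use the same vehicle $i$ at distance at most $2c_i\leq C_i$. The sets $H(o)$ are pairwise disjoint as well. Hence, in the digraph induced on $O$, all in-degrees are at most one and all out-degrees are at most two. Each weak component is an out-tree, or a directed cycle (possibly a loop) with out-trees attached. Give the arc entering $o$ the cost $p(H(o))$. The total cost is at most $p(A)$.

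We label arcs with residues modulo $k$. An arc that enters a vertex at distance $d\geq1$ from the root or cycle of its component gets the label $d\bmod k$. On each cycle of length at least $k$, we number the arcs consecutively and reduce the numbers modulo $k$. Arcs of shorter cycles get no label. Delete all arcs with the label of least total cost. This cost is at most $p(A)/k$. Let $X_1,\dots,X_r$ be the vertex sets of the remaining weak components.

Each $X_\ell$ is spanned by an out-tree, since we may ignore one arc of a surviving cycle. A surviving directed path of non-cycle arcs has at most $k-1$ arcs. So a component with no vertex of an original cycle has fewer than $2^k$ vertices. Any other component has at most $2k-1$ cycle vertices. Each of these has at most one outgoing non-cycle arc, and so accounts for at most $2^{k-1}$ vertices, itself included. In both cases $\abs{X_\ell}\leq K$.

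Finally, a member $a\in A$ lies in $B(o)$ for at most one $o\in O$, and in $H(o')$ for at most one $o'\in O$. Thus $p_a$ is subtracted at most twice in $\sum_\ell g(X_\ell)$. It is subtracted twice only if $o$ and $o'$ lie in different parts. In that case we deleted the arc $o\to o'$, whose cost is $p_a$. The total amount subtracted is therefore at most $p(A)+p(A)/k$.
\end{proof}

\subsection{Finding an improvement}

Trying all sets of at most $K$ assignments would already give a polynomial-time approximation scheme. Color coding removes $K$ from the exponent of $N$.

\begin{lemma}\label{lem:search}
Given $A$, we can compute, in time $2^{\bigO(K)}$ times a polynomial, a $2$-schedule $X$ with $g(X)\geq g(X_\ell)$ for every part $X_\ell$ of Lemma~\ref{lem:parts}.
\end{lemma}

\begin{proof}
For each vehicle $i$, cut its own copy of the integers into {\em cells} of $c_i+1$ consecutive slots. The {\em resources} of an assignment $u$ of vehicle $i$ are its request and the at most two cells of $i$ that meet $[t_u,t_u+c_i]$. Close assignments share a cell, so assignments with pairwise disjoint resources form a $2$-schedule. The members of $O$ do have pairwise disjoint resources. Indeed, if $u,v\in O$ use vehicle $i$ and $t_u<t_v$, then $t_v-(t_u+c_i)\geq c_i+1$.

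By~\cite{ayz}, we can construct in time $2^{\bigO(K)}N^{\bigO(1)}$ a family of colorings of the at most $3N$ resources with $3K$ colors, such that every set of at most $3K$ resources is colored injectively by some member. Under a given coloring, call an out-tree {\em colorful} if the resources of its vertices, counted with multiplicity, have distinct colors. Every colorful out-tree is a $2$-schedule, and every $X_\ell$ is colorful under some coloring.

Fix a coloring and a root $z$. Give each assignment $u$ the score $s(u)=p_u-p(B(u)\setminus H(z))$. An out-tree $X$ rooted at $z$ satisfies $H(X)\subseteq B(X)\cup H(z)$, and therefore
\begin{equation}\label{eq:score}
g(X)\geq s(X)-p(H(z)).
\end{equation}
Equality holds when the sets $B(u)$, $u\in X$, are pairwise disjoint. In particular, it holds for each $X_\ell$ with its own root.

Let $f(u,S)$ be the maximum score of a colorful out-tree rooted at $u$ whose set of colors is exactly $S$, or $-\infty$ if there is none. Such a tree is either $u$ alone, or splits at an arc $u\to v$ into two trees with disjoint sets of colors. Conversely, two such trees can always be joined. So $f(u,S)$ is the maximum of
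\[
f(u,S')+f(v,S\setminus S')
\]
over all arcs $u\to v$ and all $\emptyset\neq S'\subsetneq S$, and of $s(u)$ if the resources of $u$ are colored bijectively by $S$. The table takes $\bigO(3^{3K}N^2)$ steps. Over all colorings, roots and color sets, we return the tree that maximizes the right-hand side of \eqref{eq:score}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $D=\frac{k}{k+1}\OPT-p(A)$. This quantity never increases. If $D>0$, the gains in Lemma~\ref{lem:parts} sum to at least $D$, so Lemma~\ref{lem:search} finds an insertion that gains at least $D/N$. After $\lceil2N\ln k\rceil$ rounds, $D$ is at most $1/k^2$ times its initial value. Hence
\[
p(A)\geq\frac{k}{k+1}\Big(1-\frac1{k^2}\Big)\OPT=\Big(1-\frac1k\Big)\OPT.
\]
The running time follows from Lemma~\ref{lem:search}.
\end{proof}

\section{Exact schedules below threefold speed-up}

We now ask whether the factor three in Theorem~\ref{thm:three} can be lowered. Throughout this section the rewards depend only on the request, and there are no limits \eqref{eq:limits}.

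\subsection{Existence at twofold speed-up}

We use the following theorem, whose proof is topological.

\begin{theorem}[\cite{ah}]\label{thm:ah}
Let $\mathcal{H}_1,\dots,\mathcal{H}_n$ be finite families of non-empty finite sets, called edges. Suppose that, for every non-empty $I\subseteq\{1,\dots,n\}$, the union $\bigcup_{a\in I}\mathcal{H}_a$ contains a collection of pairwise disjoint edges such that at least $\abs{I}$ edges of the union are needed to meet them all. Then one can choose pairwise disjoint edges, one from each family.
\end{theorem}

\begin{theorem}\label{thm:exist}
If the rewards depend only on the request, then some $2$-schedule has reward at least $\LP$. For every $\sigma<2$, there is such an instance in which every $\sigma$-schedule has reward at most $\frac45\LP$.
\end{theorem}

\begin{proof}
Let $\sigma=2$. Discard the requests with non-positive reward, which does not change $\LP$. Let $x$ be a rational optimal solution of \eqref{eq:lp}, and let $y_r\leq1$ be its mass on request $r$. Choose a positive integer $m$ such that every $my_r$ is an integer.

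We make $m$ copies of the instance. For each request $r$ and copy $\ell$, the family $\mathcal{H}_{r,\ell}$ has two kinds of edges. For each assignment $u$ with request $r$, it has the edge
\[
\{(\ell,i_u,t): t_u\leq t\leq t_u+c_{i_u}\},
\]
with weight $x_u$. It also has $m(1-y_r)$ {\em spare} edges of weight $1/m$. These are singletons on new points, shared by the $m$ copies of $r$ and by no other family. Every family has total weight $1$.

Take any set $I$ of these families. Their edges, counted with multiplicity, have total weight $\abs{I}$. We divide them into groups of weight at most $1$, each with a leading edge. The occurrences of one spare edge form a group, led by that edge. For each copy $\ell$ and vehicle $i$, we repeatedly take as leader an ungrouped edge with the earliest starting time $t$. Its group consists of all ungrouped edges of $(\ell,i)$ that start in $[t,t+2c_i]$. This group has weight at most $1$ by \eqref{eq:charge}.

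There are at least $\abs{I}$ leaders. Two leaders of the same $(\ell,i)$ start more than $2c_i$ apart, so the leaders are pairwise disjoint and no edge meets two of them. Theorem~\ref{thm:ah} thus gives pairwise disjoint edges, one from each family.

In each copy, the chosen non-spare edges form a $2$-schedule. At most $m(1-y_r)$ copies of request $r$ choose a spare edge, so $r$ is served in at least $my_r$ of these schedules. Their total reward is at least $m\cdot\LP$, and one of them has reward at least $\LP$.

For the second claim, take an integer $M\geq1/(2-\sigma)$ and one station that pays $1$ at the times $1$, $M+1$ and $2M+1$. Vehicle $1$ is available at all three times, with $C_1=2M-1$. Vehicle $2$ is available at the first and the last, with $C_2=4M$. Setting all five variables to $1/2$ shows that $\LP\geq5/2$. However, $c_1\geq M$ and $c_2\geq2M$. So vehicle $2$ collects at most one reward, and if vehicle $1$ collects the middle reward, it collects no other. No $\sigma$-schedule has reward above $2$.
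\end{proof}

Theorem~\ref{thm:exist} has a consequence for complexity. For these rewards, finding a $2$-schedule of reward at least $\OPT$ is not NP-hard unless $\textbf{NP}=\textbf{coNP}$. The argument is the standard one for total search problems~\cite{mp}. Every query of a reduction has a valid answer of reward at least $\LP$, which can be guessed and verified in polynomial time. Both outcomes of the reduction would therefore have short certificates.

\subsection{An obstacle to efficient rounding}

In the \textsc{cycle-plus-triangles} problem, we are given a graph on $3q$ vertices that is the edge-disjoint union of a Hamiltonian cycle and $q$ vertex-disjoint triangles, together with this decomposition. The task is to find an independent set of size $q$. Such a set always exists~\cite{fs}, and whether it can be found in polynomial time is a long-standing question~\cite{haviv}.

\begin{theorem}\label{thm:cpt}
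Fix $\sigma\in[2,3)$. If a $\sigma$-schedule of reward at least $\LP$ can be found in polynomial time for one station and 0-1 rewards, then \textsc{cycle-plus-triangles} can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_{3q}$ be the cycle, and fix an integer $M\geq1/(3-\sigma)$. Vertex $v_a$ becomes the time $aM$, at which the station pays $1$. One main vehicle has charging time $3M-1$ and is available at all these times except the last. For each triangle, two further vehicles have charging time $9qM$ and are available at the three times of that triangle.

Setting every variable to $1/3$ is feasible for \eqref{eq:lp}, so $\LP\geq3q-1/3$. A $\sigma$-schedule of reward at least $\LP$ must then collect all $3q$ rewards. Each further vehicle can be discharged only once, so the main vehicle serves a vertex of every triangle. It does not serve $v_{3q}$. Since $\lfloor(3M-1)/\sigma\rfloor\geq M$, it never serves both $v_a$ and $v_{a+1}$. Keeping one of its vertices from each triangle gives an independent set of size $q$.
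\end{proof}

\section{Conclusion}

We have measured what faster chargers are worth to a valet company that must plan in polynomial time. Unless $\textbf{P}=\textbf{NP}$, a twofold speed-up is necessary and sufficient to come arbitrarily close to the original optimum on every instance. A threefold speed-up suffices to collect even the fractional optimum, while respecting the limits set by owners and by staffing.

Three questions remain: (i) whether a $2$-schedule of reward at least $\OPT$ can be found in polynomial time, noting that Theorem~\ref{thm:cpt} concerns only the benchmark $\LP$; (ii) whether Theorem~\ref{thm:exist} holds for vehicle-dependent rewards; and (iii) whether the approximation scheme extends to the limits \eqref{eq:limits}.

\end{document}
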